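# Subadditive Valuations Are Testable with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone subadditive functions form the broadest standard class of complement-free valuations. The best known algorithm for testing whether a valuation on $n$ items belongs to this class makes about $2^{n/2}$ value queries. We give a nonadaptive, one-sided tester that makes $O(n/\varepsilon)+C(\varepsilon)$ queries, where $\varepsilon$ is the distance parameter and $C(\varepsilon)$ does not depend on $n$. This is optimal for every small fixed $\varepsilon$ and large $n$. If the valuation is known to be monotone, $C(\varepsilon)$ queries suffice. Without that promise, testing in $\ell_p$ distance takes roughly $\sqrt n$ queries, which answers a question of Blais and Bommireddi. The proof confines any monotone function, on most inputs, between two functions of boundedly many items. A related argument shows that subadditive valuations can be learned within a factor of exactly $2$ from $O_\varepsilon(\log n)$ uniform examples, while every smaller factor requires $2^{\Omega(\sqrt n)}$ queries.

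## 1 Introduction

A *valuation* assigns a number to every bundle of items. Valuations describe bidders in auctions and customers in stores, and they usually have to be learned from data. Since $n$ items form $2^n$ bundles, a learner needs a structural assumption.

The weakest assumption in common use is that the valuation is *monotone* and *subadditive*: adding items never lowers the value, and a union of two bundles is worth at most the sum of their values. This class contains the coverage, monotone submodular and XOS valuations, and its learnability has been studied in depth (Balcan et al., 2012; Badanidiyuru et al., 2012).

Much less is known about checking the assumption. In property testing (Goldreich et al., 1998), an algorithm queries a few values and must distinguish members of a class from functions that are far from every member. For submodularity this requires $2^{\Omega(\sqrt n)}$ queries (Palit and Yoshida, 2026). For monotone subadditive valuations, the best tester we know of makes $2^{n/2+O(\sqrt{n\log(1/\varepsilon)})}$ queries (Bhaskar and Kumar, 2018). In $\ell_p$ distance, Blais and Bommireddi (2017) tested the smaller classes above with constantly many queries and asked whether the same is possible for subadditivity.

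There are three obstacles. A violation may involve many bundles that are far apart. A subadditive function need not be close to a *junta*, a function of few items, because every monotone function with values in $[1,2]$ is subadditive. Finally, in Hamming distance arbitrarily small violations count, so values cannot be rounded.

We show that, despite these obstacles, testing this class costs essentially the same as testing monotonicity. The only additional check needed is the inequality $f(x\oplus y)\le f(x)+f(y)$ on constantly many random pairs, where $\oplus$ denotes symmetric difference.

Our contributions are the following.

- **Structural guarantee.** Every monotone function lies, on most inputs, between two juntas that detect its violations of subadditivity (Theorem 1). This gives a removal theorem for real-valued functions with no dependence on $n$ or on the range (Theorem 2).
- **Optimal Hamming tester.** We test monotone subadditivity with $O(n/\varepsilon)+C(\varepsilon)$ queries, and $\Omega(n/\varepsilon)$ queries are necessary (Theorems 3 and 4). Our bound on $C(\varepsilon)$ is triply exponential in $\mathrm{poly}(1/\varepsilon)$.
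- **Constant-query testing.** The question of Blais and Bommireddi has a negative answer in general. It has a positive answer for valuations known to be monotone, even in Hamming distance.
- **Optimal learning factor.** Under the uniform distribution, factor $2$ is achievable with logarithmically many examples in nearly linear time. No smaller factor is achievable with polynomially many queries (Theorem 5).

## 2 Related Work

**Testing valuations.** Seshadhri and Vondrák (2014) test submodularity with $2^{O(\sqrt n\log n)}$ queries at constant distance, which Palit and Yoshida (2026) showed to be nearly optimal. The tester of Bhaskar and Kumar (2018) reads every subset of a random bundle. They also test subadditivity without the monotonicity requirement, using $2^{O(\sqrt n\log n)}$ queries at constant distance. That variant contains the problem of testing union-closed families, which needs $n^{\Omega(\log(1/\varepsilon))}$ nonadaptive queries (Chen et al., 2024). Monotonicity is therefore essential for a nonadaptive bound such as ours. The $\ell_p$ model is due to Berman et al. (2014).

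**Learning valuations.** Balcan and Harvey (2011) introduced PMAC learning, in which values must be predicted up to a multiplicative factor. Over arbitrary distributions, the best factor for subadditive valuations is $\tilde\Theta(\sqrt n)$ (Balcan et al., 2012). Under the uniform distribution, Feldman and Vondrák (2016) approximate submodular and XOS functions by juntas and derive learning algorithms. We are not aware of an earlier determination of the optimal factor for subadditive valuations under this distribution.

**Regularity and removal.** Our three-query check is an inequality version of the linearity test of Blum et al. (1993), and we count triples by the Fourier method of Bellare et al. (1996). The plan of regularizing and then counting follows Green (2005) and Friedgut and Regev (2018); see also Dinur and Friedgut (2009) and Jones (2016). Those results concern a bounded number of sets or bounded functions, whereas we must control all level sets of a real function at once. The principle that small influences stay small under random restrictions appears in Eldan et al. (2023).

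## 3 Preliminaries

### 3.1 Notations and Definitions

We identify $x\in\{0,1\}^n$ with a subset of $[n]$ and write $\mu$ for the uniform measure. Random points are uniform unless stated otherwise. For $J\subseteq[n]$, a pattern $\sigma\in\{0,1\}^J$ also denotes the subcube $\{x:x_J=\sigma\}$, which we call a *$J$-cell*. A *down-set* is a family closed under taking subsets, and an *up-set* is the complement of a down-set.

Throughout, $\varepsilon\in(0,1/2]$, and $C(\varepsilon)$ denotes a quantity bounded by $\exp(\exp(\exp(\mathrm{poly}(1/\varepsilon))))$.

### 3.2 Problem Setting

**Definition 1 (Subadditive valuations).** A function $f:\{0,1\}^n\to\mathbb R_{\ge0}$ is *monotone* if $f(x)\le f(y)$ whenever $x\subseteq y$. It is *subadditive* if $f(x\cup y)\le f(x)+f(y)$ for all $x,y$. The class of functions with both properties is denoted by $\mathsf{SA}$.

**Testing.** An $\varepsilon$-tester for a class queries values of $f$. With probability at least $2/3$, it accepts if $f$ is in the class and rejects if $f$ is at distance more than $\varepsilon$ from it. It is *one-sided* if it always accepts members, and *nonadaptive* if its queries do not depend on the answers. The Hamming distance is $\Pr[f(x)\ne h(x)]$. For $p\ge1$, the $\ell_p$ distance is $(\mathbb E|f-h|^p)^{1/p}$, and in this model all functions take values in $[0,1]$.

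**Remark 1.** Setting $f(\emptyset)=0$ preserves membership in $\mathsf{SA}$. Requiring this normalization therefore costs one extra query.

**Learning.** A learner achieves *factor $\rho$ with error $\varepsilon$* if its hypothesis $h$ satisfies $\Pr[h(x)\le f(x)\le\rho\,h(x)]\ge1-\varepsilon$.

**Definition 2 (Cover inequalities).** A function $f$ satisfies the *cover inequalities of order $r$* on $G\subseteq\{0,1\}^n$ if, for all $x_0,\dots,x_r\in G$, not necessarily distinct,
$$x_0\subseteq x_1\cup\dots\cup x_r\quad\Longrightarrow\quad f(x_0)\le f(x_1)+\dots+f(x_r).$$

A nonnegative function on $G$ that satisfies the cover inequalities of all orders $r\ge1$ extends to a member of $\mathsf{SA}$ (Lemma G.1). Order $1$ is monotonicity, so the new work concerns orders $r\ge2$.

## 4 Main Results

### 4.1 Structural Guarantee for Monotone Functions

Our first result assumes nothing about subadditivity.

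**Theorem 1 (Junta sandwich).** *For every $\varepsilon$ there is an integer $m$ with $2\le m\le\exp(\exp(\mathrm{poly}(1/\varepsilon)))$ such that the following holds. For every monotone $g:\{0,1\}^n\to\mathbb R$, there are a set $J$ of at most $m$ items, a family $\mathcal G$ of $J$-cells, and functions $\mathrm{lo},\mathrm{hi}:\mathcal G\to\mathbb R$ with two properties.*

*(i) $\Pr[x_J\in\mathcal G\text{ and }\mathrm{lo}(x_J)\le g(x)\le\mathrm{hi}(x_J)]\ge1-\varepsilon$.*

*(ii) If $r\ge2$ and $\sigma_0,\dots,\sigma_r\in\mathcal G$ satisfy $\sigma_0\subseteq\sigma_1\cup\dots\cup\sigma_r$, then for independent uniform $z_1,\dots,z_r\in\{0,1\}^n$,*
$$\Pr\Big[g(z_1\oplus\dots\oplus z_r)\ge\mathrm{hi}(\sigma_0)\ \text{ and }\ g(z_i)\le\mathrm{lo}(\sigma_i)\text{ for all }i\in[r]\Big]\ge4^{-mr}.$$

**Discussion of Theorem 1.** Property (ii) turns one violated cover inequality among the points in (i) into many violations that random sampling can find.

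The usual route would be a partition in which, on most cells, all level sets have small influences. No such partition of bounded size exists in general. For $g(x)=\sum_i2^{-i}x_i$, the median level set in any subcube is determined by the first free item.

We instead use a chain of $O(\log(1/\varepsilon))$ partitions and rank each cell among the cells with the same parent. A typical point has a favorable rank at more than a third of the levels. Among any three typical points, two therefore have favorable ranks at a common level. At that level we can move these two to other cells, in one of which the relevant influences are small. The argument uses only the order of the values. The proof is in Appendix B.

For $f:\{0,1\}^n\to\mathbb R_{\ge0}$, define
$$\mathrm{tri}(f)=\Pr_{x,y}[f(x\oplus y)>f(x)+f(y)],\qquad \mathrm{lev}(f)=\max_\theta\ \min_{D\text{ down-set}}\mu\big(\{f\le\theta\}\,\triangle\,D\big).$$
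Both vanish on $\mathsf{SA}$, because $x\oplus y\subseteq x\cup y$ and the sublevel sets of a monotone function are down-sets.

**Theorem 2 (Removal of violated covers).** *For every $\varepsilon$ there is $\delta(\varepsilon)\in(0,\varepsilon/8]$ with $1/\delta(\varepsilon)\le C(\varepsilon)$ such that the following holds. If $\mathrm{tri}(f)\le\delta(\varepsilon)$ and $\mathrm{lev}(f)\le\delta(\varepsilon)$, then $f$ satisfies the cover inequalities of all orders $r\ge2$ on a set $G$ with $\mu(G)\ge1-\varepsilon$.*

The proof is in Appendix C.

### 4.2 Algorithm

The tester has three stages.

> **Algorithm 1.** Input: $\varepsilon$ and query access to $f$. Set $\delta=\delta(\varepsilon/2)$.
>
> 1. **Triangle check.** Draw $\lceil2/\delta\rceil$ independent uniform pairs $(x,y)$. Reject if some pair has $f(x\oplus y)>f(x)+f(y)$.
> 2. **Level-set check.** Draw the pairs $x\subseteq y$ used by the Boolean monotonicity tester of Khot et al. (2018) with parameter $\delta$. Reject if some pair has $f(x)>f(y)$.
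> 3. **Edge check.** Draw $O(n/\varepsilon)$ uniform edges $x\subset y$ of the hypercube. Reject if some edge has $f(x)>f(y)$.
>
> Accept if no stage rejects.

The first two stages certify the hypotheses of Theorem 2. The pairs in Stage 2 do not depend on $f$, so they test whichever level set is farthest from a down-set. Stage 3 handles the cover inequalities of order $1$.

### 4.3 Query Bounds

We begin with lower bounds, which are short reductions from monotonicity testing (Appendix D).

**Theorem 3 (Query lower bounds).** *The following hold for adaptive testers with two-sided error.*

*(a) There is $\varepsilon_0>0$ such that, for $2^{-n/2}\le\varepsilon\le\varepsilon_0$, testing $\mathsf{SA}$ in Hamming distance requires $\Omega(n/\varepsilon)$ queries.*

*(b) For every $c>0$ there is $\varepsilon>0$ such that, for every $p\ge1$, testing $\mathsf{SA}$ in $\ell_p$ distance requires $\Omega(n^{1/2-c})$ queries. The same holds for the class of all subadditive functions.*

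Our main result is the matching upper bound (Appendix E).

**Theorem 4 (Query upper bounds).** *The class $\mathsf{SA}$ has the following nonadaptive, one-sided $\varepsilon$-testers.*

*(a) In Hamming distance, Algorithm 1 is a tester with $O(n/\varepsilon)+C(\varepsilon)$ queries.*

*(b) In $\ell_p$ distance, Stages 1 and 2 with parameter $\varepsilon^p$ form a tester with $C(\varepsilon^p)\cdot\tilde O(\sqrt n)$ queries.*

*(c) If $f$ is promised to be monotone, Stage 1 alone suffices. It makes $C(\varepsilon)$ queries in Hamming distance and $C(\varepsilon^p)$ queries in $\ell_p$ distance.*

**Discussion of Theorem 4.** For $\varepsilon\le\varepsilon_0$ and $n\ge C(\varepsilon)$, the query complexity in Hamming distance is $\Theta(n/\varepsilon)$, with absolute constants. Thus $\mathsf{SA}$ is far easier to test than submodularity. In $\ell_p$ distance the comparison is reversed: submodularity needs constantly many queries, while $\mathsf{SA}$ needs polynomially many. By part (c), all dependence on $n$ in either model comes from verifying monotonicity.

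### 4.4 Learning Bound

Apply Theorem 1(ii) to $f\in\mathsf{SA}$ with $r=2$ and $\sigma_0=\sigma_1=\sigma_2$. It gives $\mathrm{hi}\le2\,\mathrm{lo}$, so $f$ is within a factor of $2$ of a junta on most inputs. This consequence involves one cell at a time, and a separate argument gives it with a much better dependence on $\varepsilon$ (Appendix F).

**Theorem 5 (Optimal learning factor).**

*(a) For every $f\in\mathsf{SA}$ there is a decision tree $h$ of depth $O(\varepsilon^{-5}\log^5(1/\varepsilon))$ with $\Pr[h(x)\le f(x)\le2h(x)]\ge1-\varepsilon$.*

*(b) There is a learner for $\mathsf{SA}$ that achieves factor $2$ with error $\varepsilon$, with probability at least $1-\nu$. It uses $2^{\mathrm{poly}(1/\varepsilon)}\log(n/\nu)$ uniform examples $(x,f(x))$ and $2^{\mathrm{poly}(1/\varepsilon)}\,n\log^2(n/\nu)$ arithmetic operations.*

*(c) There is a constant $\varepsilon>0$ such that achieving any factor $\rho<2$ with error $\varepsilon$, with probability at least $2/3$, requires $2^{\Omega(\sqrt n)}$ value queries.*

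## 5 Conclusion

For fixed distance, testing monotone subadditivity costs essentially the same as testing monotonicity, and the optimal learning factor under the uniform distribution is $2$. Our testers' dependence on $\varepsilon$ is very large. Whether $\mathrm{poly}(n/\varepsilon)$ queries suffice for all $\varepsilon$ remains open, as does the extension to other distributions.

# Appendix

## A Definitions and Notations

The items outside $J$ are *free* in a $J$-cell $\sigma$. For a down-set $X$ and a free item $i$, the *influence* of $i$ is
$$\mathrm{Inf}_i(X\mid\sigma)=\mu(X\mid\sigma,x_i=0)-\mu(X\mid\sigma,x_i=1)\in[0,1].$$
An up-set has the same influences as its complement. We write $\mathrm{Inf}(X\mid\sigma)$ for the largest influence of a free item, and we omit $\sigma$ when it is clear. Maxima over empty sets are $0$.

Inside a cell, we view $X$ as a subset of the cube of free items, with Fourier coefficients $\hat X(S)=\mathbb E[\mathbf 1_X(x)(-1)^{|x\cap S|}]$. Thus $|\hat X(\{i\})|=\mathrm{Inf}_i(X)/2$.

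**Lemma A.1.** *Fix a cell, and let $X$ be a down-set or an up-set.*

*(a) $\sum_i\mathrm{Inf}_i(X)^2\le1$.*

*(b) $\mathrm{Inf}_i(X)$ equals its average over the subcells obtained by fixing any set of further items other than $i$. For down-sets $X,X'$, we have $|\mathrm{Inf}_i(X)-\mathrm{Inf}_i(X')|\le2\mu(X\triangle X')$.*

*(c) Let $Y,Z$ be arbitrary sets, let $w$ be any point, and let $(x,y,z)$ be uniform subject to $x\oplus y\oplus z=w$. Then*
$$\big|\Pr[x\in X,\,y\in Y,\,z\in Z]-\mu(X)\mu(Y)\mu(Z)\big|\le\mathrm{Inf}(X)\sqrt{\mu(Y)\mu(Z)}.$$

*Proof.* Part (a) follows from Parseval's identity and $\mathrm{Var}(\mathbf 1_X)\le1/4$. Part (b) follows from the definition.

In (c), the probability equals $\sum_S\hat X(S)\hat Y(S)\hat Z(S)(-1)^{|w\cap S|}$, and the term $S=\emptyset$ is the product of the measures. For $i\in S$, pairing $x$ with $x\oplus\{i\}$ gives
$$|\hat X(S)|\le\tfrac12\Pr[\mathbf 1_X(x)\ne\mathbf 1_X(x\oplus\{i\})]=\tfrac12\mathrm{Inf}_i(X),$$
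where the equality uses monotonicity. Cauchy–Schwarz and Parseval bound the remaining sum. ∎

**Nets.** For a monotone function $g$, let $\mathcal L$ be the finite chain of down-sets $\{g\le\theta\}$, $\theta\in\mathbb R$. It also contains every set $\{g<\theta\}$.

Given an integer $M$, split $[0,1]$ into $M$ equal intervals, and group the members of $\mathcal L$ by the interval containing their measure. In each nonempty group, let $X_j$ be the smallest member, and let $B_j$ be the largest member minus $X_j$. The sets $B_j$ are disjoint and have measure at most $1/M$. Every $X\in\mathcal L$ satisfies $X_j\subseteq X\subseteq X_j\cup B_j$ for some $j$. We call $\{X_j\}$ an *$M$-net*. The same construction applies to the conditional measure on a cell.

## B Proof of Theorem 1

### B.1 Technical Lemmas

Fix a monotone $g$. We first find a bounded set of items outside which influences stay small under random restrictions.

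**Lemma B.1.** *For $\eta,\zeta\in(0,1/2]$ there is $V\subseteq[n]$ with $|V|\le(1/\eta)^{O(1/\zeta^2)}$ such that the following holds. If $I\subseteq V$ contains each item of $V$ independently with probability at most $1-\zeta$, then*
$$\mathbb E_{I,x}\Big[\max_{X\in\mathcal L}\ \max_{i\notin V}\ \mathrm{Inf}_i(X\mid x_I)\Big]\le4\eta.$$

*Proof.* Put $M=\lceil\eta^{-4/\zeta}\rceil$ and $\xi=\eta(\eta^4/M)^{2/\zeta}$. Take an $M$-net $\{X_j\}$, and let $V$ contain every item $i$ with $\mathrm{Inf}_i(X_j)\ge\xi$ for some $j$. By Lemma A.1(a), $|V|\le M/\xi^2=(1/\eta)^{O(1/\zeta^2)}$.

By Jensen's inequality and Lemma G.3,
$$\mathbb E\max_j\mu(B_j\mid x_I)\le\Big(\sum_j\mu(B_j)^{1+\zeta/2}\Big)^{1/2}\le M^{-\zeta/4}\le\eta.\tag{1}$$

For $i\notin V$, let $h_{ij}(x)$ be the indicator of the event $\mathrm{Inf}_i(X_j\mid x_V)\ge\eta$. Influences are nonnegative, so Markov's inequality gives $\mathbb Eh_{ij}\le\xi/\eta$. Lemma A.1(a) gives $\sum_{i\notin V}h_{ij}\le\eta^{-2}$ pointwise. By Lemma G.3 again,
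$$\sum_j\sum_{i\notin V}\mathbb E\big[\mathbb E[h_{ij}\mid x_I]^2\big]\le(\xi/\eta)^{\zeta/2}\sum_j\sum_{i\notin V}\mathbb Eh_{ij}\le\frac{\eta^4}M\cdot\frac M{\eta^2}=\eta^2.$$
Lemma A.1(b) gives $\mathrm{Inf}_i(X_j\mid x_I)\le\eta+\mathbb E[h_{ij}\mid x_I]$. Hence
$$\mathbb E\max_j\max_{i\notin V}\mathrm{Inf}_i(X_j\mid x_I)\le2\eta.\tag{2}$$

If $X_j\subseteq X\subseteq X_j\cup B_j$, then $\mathrm{Inf}_i(X\mid x_I)\le\mathrm{Inf}_i(X_j\mid x_I)+2\mu(B_j\mid x_I)$. The lemma follows from (1) and (2). ∎

For $I\subseteq I'$ and an $I$-cell $\sigma$, define the *irregularity*
$$\mathrm{irr}(\sigma,I')=\max_{X\in\mathcal L}\ \mathbb E_x\big[\mathrm{Inf}(X\mid x_{I'})\ \big|\ x_I=\sigma\big].$$
The maximum is outside the expectation. Small irregularity thus means that each level set has small influences on most subcells, where the exceptional subcells may depend on the level set.

**Lemma B.2.** *For every integer $K\ge1$ and $\eta\in(0,1/2]$, there are $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_K$ with $|J_K|\le\exp(\exp(O(K/\eta^3)))$ and*
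$$\sum_{k=1}^K\mathbb E_x\,\mathrm{irr}(x_{J_{k-1}},J_k)\le7K\eta.$$

*Proof.* Let $M=\lceil1/\eta\rceil$, $N=\lceil8M/\eta^2\rceil$ and $\zeta=2^{-KN}$. Take $V$ from Lemma B.1, and note that $|V|\le\exp(\exp(O(K/\eta^3)))$.

Define a random chain $\emptyset=I_0\subseteq I_1\subseteq\cdots$ by adding each remaining item of $V$ independently with probability $1/2$ at every step. Lemma B.1 applies to $I_s$ for every $s\le KN$. We choose deterministic times $0=t_0\le t_1\le\dots\le t_K\le KN$ inductively.

Suppose that $t=t_{k-1}$ has been chosen. For each outcome of $(I_t,x_{I_t})$, take an $M$-net $\{X_j\}$ for the conditional measure on that cell. For $s\ge t$, put
$$e_s=\mathbb E\sum_j\mu(X_j\mid x_{I_s})^2\in[0,M],\qquad W_s=\sum_j\sum_{i\in V\setminus I_s}\mathrm{Inf}_i(X_j\mid x_{I_s})^2,$$
where the expectation is over both the chain and $x$.

Revealing a set $R$ of further items in a cell increases the expected squared density of $X_j$ by
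$$\sum_{\emptyset\ne S\subseteq R}\hat X_j(S)^2\ge\frac14\sum_{i\in R}\mathrm{Inf}_i(X_j)^2.$$
Therefore $e_{s+1}-e_s\ge\mathbb EW_s/8$. It follows that some $s\in\{t,\dots,t+N-1\}$ has $\mathbb EW_s\le8M/N\le\eta^2$. Set $t_k=s$.

Now fix an outcome of the chain and an $I_t$-cell $\sigma$. For items in $V$, compare each $X\in\mathcal L$ with its net element using Lemma A.1(b). This gives
$$\mathrm{irr}(\sigma,I_s)\le\frac2M+\mathbb E_x\big[\sqrt{W_s}\ \big|\ \sigma\big]+\mathbb E_x\Big[\max_{X\in\mathcal L}\max_{i\notin V}\mathrm{Inf}_i(X\mid x_{I_s})\ \Big|\ \sigma\Big].$$
The right side has expectation at most $2\eta+\eta+4\eta=7\eta$. Sum over $k$, fix an outcome of the chain for which the sum is at most its mean, and set $J_k=I_{t_k}$. ∎

### B.2 Proof of Theorem 1

Set
$$K=\lceil113\ln(8/\varepsilon)\rceil,\qquad\gamma=\frac\varepsilon{4K},\qquad\eta=\frac{\varepsilon\gamma^2}{280K}.$$
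Take the chain from Lemma B.2 and let $J=J_K$. Let $m\ge2$ be an integer that is at least the size bound of that lemma and satisfies $2^{-m}\le\gamma^2/2$. We can take $m\le\exp(\exp(\mathrm{poly}(1/\varepsilon)))$.

**Step 1: the two juntas.** For $k\in[K]$, define the conditional quantiles
$$\mathrm{lo}_k(x)=\min\{\theta:\mu(g\le\theta\mid x_{J_k})\ge\gamma\},\qquad\mathrm{hi}_k(x)=\max\{\theta:\mu(g\ge\theta\mid x_{J_k})\ge\gamma\}.$$
Let $\mathrm{lo}=\max_k\mathrm{lo}_k$ and $\mathrm{hi}=\min_k\mathrm{hi}_k$. These depend only on $x_J$. By a union bound,
$$\Pr[g(x)<\mathrm{lo}(x_J)\text{ or }g(x)>\mathrm{hi}(x_J)]\le2K\gamma=\varepsilon/2.\tag{3}$$

**Step 2: the family $\mathcal G$.** Let $y$ be uniform in the $J_{k-1}$-cell of $x$. Call level $k$

- *low-safe* for $x$ if $\Pr_y[\mathrm{lo}_k(y)\le\mathrm{lo}_k(x)]>3/5$;
- *high-safe* for $x$ if $\Pr_y[\mathrm{hi}_k(y)\ge\mathrm{hi}_k(x)]>3/5$.

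Both events are determined by $x_{J_k}$. Any real random variable $Z$ with distribution function $F$ satisfies $\Pr[F(Z)\le3/5]\le3/5$. Applied to $\mathrm{lo}_k$ and $-\mathrm{hi}_k$, this shows that each event has probability at least $2/5$ given $x_{J_{k-1}}$.

Let $\mathcal G$ consist of the $J$-cells that meet three conditions:

1. More than $K/3$ levels are low-safe.
2. More than $K/3$ levels are high-safe.
3. $\mathrm{irr}(x_{J_{k-1}},J_k)\le\gamma^2/10$ for every $k\in[K]$.

By the Azuma–Hoeffding inequality, each of the first two conditions fails with probability at most $\exp(-2K/15^2)\le\varepsilon/8$. By Lemma B.2 and Markov's inequality, the third fails with probability at most $70K\eta/\gamma^2=\varepsilon/4$. Together with (3), this proves (i).

**Step 3: a common safe level.** Let $\sigma_0,\dots,\sigma_r$ be as in (ii). Define
$$X_0=\{g\ge\mathrm{hi}(\sigma_0)\},\qquad X_i=\{g\le\mathrm{lo}(\sigma_i)\}\quad(i\in[r]).$$
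Consider the high-safe levels of $\sigma_0$, the low-safe levels of $\sigma_1$, and the low-safe levels of $\sigma_2$. Each of these three sets has more than $K/3$ elements, so two of them share a level $k$. Let $a,b\in\{0,1,2\}$ be the indices of these two, and let $c$ be the third index.

Let $\pi_i$ be the restriction of $\sigma_i$ to $J_{k-1}$, and put $B=J_k\setminus J_{k-1}$. Call $\beta\in\{0,1\}^B$ *dense for $i$* if $\mu(X_i\mid\pi_i,\beta)\ge\gamma$. We have three facts.

- For every $i\in\{0,\dots,r\}$, the restriction of $\sigma_i$ to $B$ is dense for $i$, because $\mathrm{lo}\ge\mathrm{lo}_k$ and $\mathrm{hi}\le\mathrm{hi}_k$.
- For $i\in\{a,b\}$, more than $3/5$ of all $\beta$ are dense for $i$. Indeed, for $i\ge1$, every $\beta$ with $\mathrm{lo}_k(\pi_i,\beta)\le\mathrm{lo}_k(\sigma_i)$ is dense, and level $k$ is low-safe. The case $i=0$ is symmetric.
- At most $1/5$ of all $\beta$ have $\mathrm{Inf}(X_a\mid\pi_a,\beta)>\gamma^2/2$. This follows from condition 3 and Markov's inequality, since $X_a$ or its complement belongs to $\mathcal L$.

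For $i\notin\{a,b\}$, let $\beta_i$ be the restriction of $\sigma_i$ to $B$. Choose $\beta_a$ uniformly, and determine $\beta_b$ by the equation $\beta_0\oplus\dots\oplus\beta_r=0$. Then $\beta_b$ is uniform too. The three bad events have total probability less than $2/5+2/5+1/5=1$. We can therefore fix a choice in which every $\beta_i$ is dense for $i$ and $\mathrm{Inf}(X_a\mid\pi_a,\beta_a)\le\gamma^2/2$.

**Step 4: counting.** Let $Y_i=\{y\in\{0,1\}^{[n]\setminus J_k}:(\pi_i,\beta_i,y)\in X_i\}$, and let $\mu_i\ge\gamma$ be its density. Draw $y_1,\dots,y_r$ independently and uniformly, and put $y_0=y_1\oplus\dots\oplus y_r$.

Given $y_3,\dots,y_r$, the triple $(y_0,y_1,y_2)$ is uniform subject to a fixed sum. Lemma A.1(c), applied with $X=Y_a$, yields
$$\Pr[y_i\in Y_i\text{ for all }i]\ge\gamma^{r-2}\sqrt{\mu_b\mu_c}\,\Big(\mu_a\sqrt{\mu_b\mu_c}-\frac{\gamma^2}2\Big)\ge\frac{\gamma^{r+1}}2\ge2^{-mr}.\tag{4}$$

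Since $\pi_0\subseteq\pi_1\cup\dots\cup\pi_r$, there are disjoint sets $\pi_i'\subseteq\pi_i$, $i\in[r]$, whose union is $\pi_0$. For $i\ge1$, the set $X_i$ is a down-set, so $y_i\in Y_i$ implies $(\pi_i',\beta_i,y_i)\in X_i$.

With probability at least $2^{-mr}$, every $z_i$ has pattern $(\pi_i',\beta_i)$ on $J_k$. In that case $z_1\oplus\dots\oplus z_r$ has pattern $(\pi_0,\beta_0)$. The remaining coordinates are independent of this event, so (4) proves (ii). ∎

## C Proof of Theorem 2

Let $m$ be given by Theorem 1 for $\varepsilon/2$, and set
$$\delta=\delta(\varepsilon)=\frac{\varepsilon\,4^{-m^2}}{4m}.$$
By Lemma G.2, there is a monotone $g$ such that $\{f\le\theta\}$ and $\{g\le\theta\}$ differ on measure at most $2\delta$ for every $\theta$. Since both functions have finite range, the same holds for $\{f\ge\theta\}$ and $\{g\ge\theta\}$.

Apply Theorem 1 to $g$, and define
$$G=\{x:\ x_J\in\mathcal G,\ \ \mathrm{lo}(x_J)\le f(x)\le\mathrm{hi}(x_J)\}.$$
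At most $2^{m+1}$ thresholds appear in this definition. Hence $\mu(G)\ge1-\varepsilon/2-2^{m+2}\delta\ge1-\varepsilon$.

Suppose that $x_0,\dots,x_r\in G$ violate a cover inequality of order $r\ge2$, and let $\sigma_i=(x_i)_J$. For each item of $\sigma_0$, keep one $x_i$ with $i\ge1$ that contains it. Keep further points if needed to have at least two, and discard the rest. After renumbering, $2\le r\le m$ and $\sigma_0\subseteq\sigma_1\cup\dots\cup\sigma_r$. Because $f\ge0$,
$$\mathrm{hi}(\sigma_0)\ge f(x_0)>\sum_{i=1}^rf(x_i)\ge\sum_{i=1}^r\mathrm{lo}(\sigma_i).$$

Each of the $r+1$ points in Theorem 1(ii) is uniform, so replacing $g$ by $f$ in that event loses probability at most $2(r+1)\delta$. Therefore
$$\Pr\Big[f(z_1\oplus\dots\oplus z_r)>\sum_{i=1}^rf(z_i)\Big]\ge4^{-m^2}-2(r+1)\delta.$$

On this event, the inequality $f(x\oplus y)\le f(x)+f(y)$ fails for at least one of the pairs $(z_1\oplus\dots\oplus z_{j-1},\,z_j)$ with $2\le j\le r$. Each such pair consists of two independent uniform points. The event thus has probability at most $(r-1)\delta$. We obtain
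$$4^{-m^2}\le(3r+1)\delta<4m\delta=\varepsilon\,4^{-m^2},$$
a contradiction. ∎

## D Lower Bound

*Proof of Theorem 3.* (a) Given $b:\{0,1\}^n\to\mathbb N$, let $f=2-1/(1+b)$, which takes values in $[1,2)$. If $b$ is monotone, then $f\in\mathsf{SA}$. The Hamming distance to monotonicity depends only on the order of the values. So if $b$ is $\varepsilon$-far from monotone, then $f$ is $\varepsilon$-far from $\mathsf{SA}$. Apply Lemma G.5(a).

(b) Let $b$ be Boolean, and call a pair $x\subseteq y$ *violated* if $b(x)=1$ and $b(y)=0$. If $b$ is $\varepsilon'$-far from monotone, a maximal collection of disjoint violated pairs has more than $\varepsilon'2^{n-1}$ members. This is because $b$ is monotone on the remaining points and extends monotonically from them. Since $\ell_p$ distance is at least $\ell_1$ distance, it suffices to treat $p=1$.

For $\mathsf{SA}$, take $f=(1+b)/2$. If $b$ is monotone, then $f\in\mathsf{SA}$. If $b$ is $\varepsilon'$-far from monotone, repairing each of the disjoint pairs requires a total change of at least $1/2$. So $f$ is $\varepsilon'/4$-far from $\mathsf{SA}$.

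For the class of all subadditive functions, add two items and define
$$f(00,x)=1,\qquad f(01,x)=0,\qquad f(10,x)=f(11,x)=1-b(x).$$
If $b$ is monotone, the zero set of $f$ is closed under unions, so the $\{0,1\}$-valued function $f$ is subadditive. A violated pair gives $(10,x)\cup(01,y)=(11,y)$, with values $0$, $0$ and $1$. Repairing this triple requires a total change of at least $1$, and disjoint pairs give disjoint triples. So if $b$ is $\varepsilon'$-far from monotone, then $f$ is $\varepsilon'/8$-far from subadditive.

In both reductions, a query to $f$ costs at most one query to $b$. Apply Lemma G.5(b). ∎

## E Query Upper Bound of Algorithm 1

*Proof of Theorem 4.* The algorithm is nonadaptive, and no stage rejects a member of $\mathsf{SA}$.

If $\mathrm{tri}(f)>\delta$, Stage 1 rejects with probability at least $1-e^{-2}$. If $\mathrm{lev}(f)>\delta$, some function $\mathbf 1[f>\theta]$ is $\delta$-far from monotone. Any pair violated by this function has $f(x)>f(y)$, so Stage 2 rejects with probability at least $2/3$ by Lemma G.4(b).

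We may therefore assume that $\mathrm{tri}(f)\le\delta$ and $\mathrm{lev}(f)\le\delta$. Theorem 2 then gives a set $G$ with $\mu(G)\ge1-\varepsilon/2$ on which all cover inequalities of order at least $2$ hold.

(a) If $f$ is $\varepsilon/2$-far from monotone, Stage 3 rejects with probability at least $2/3$ by Lemma G.4(a). Otherwise $f$ is monotone on a set $G'$ with $\mu(G')\ge1-\varepsilon/2$. All cover inequalities hold on $G\cap G'$, so $f$ is within distance $\varepsilon$ of $\mathsf{SA}$ by Lemma G.1.

Stage 2 makes $\sqrt n\,\delta^{-2}\,\mathrm{polylog}(n/\delta)=O(n^{3/4}\delta^{-3})=O(n+\delta^{-12})$ queries. The total is $O(n/\varepsilon)+C(\varepsilon)$.

(b) For $[0,1]$-valued functions, $\mathbb E|f-h|^p\le\mathbb E|f-h|$. It therefore suffices to show that $f$ is within $\ell_1$ distance $\varepsilon$ of $\mathsf{SA}$ when the algorithm's parameter is $\varepsilon$.

Let $g$ be the monotone function from Lemma G.2. Integrating over thresholds gives $\mathbb E|f-g|\le2\delta$. For $x\in G$, define
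$$u(x)=\min_{y\in G,\,y\supseteq x}f(y),\qquad v(x)=\max_{y\in G,\,y\subseteq x}f(y),\qquad h(x)=\min\{v(x),\max\{u(x),g(x)\}\}.$$
These functions are monotone on $G$. Since $u\le f\le v$, we have $u\le h\le v$ and $|h-f|\le|g-f|$ on $G$.

Consider a cover $x_0\subseteq x_1\cup\dots\cup x_r$ in $G$ with $r\ge2$. The points attaining $v(x_0),u(x_1),\dots,u(x_r)$ also form a cover in $G$. Hence
$$h(x_0)\le v(x_0)\le\sum_{i=1}^ru(x_i)\le\sum_{i=1}^rh(x_i).$$
By Lemma G.1, $h$ extends to a $[0,1]$-valued member of $\mathsf{SA}$. Its $\ell_1$ distance from $f$ is at most $\varepsilon/2+2\delta\le\varepsilon$.

(c) Stages 2 and 3 never reject a monotone function, so they can be omitted. ∎

## F Proof of Theorem 5

Let $f\in\mathsf{SA}$, and let $\mathcal L$ be its chain of sublevel sets.

### F.1 Approximation by a Decision Tree

Set $K=\lceil2\ln(4/\varepsilon)\rceil$, $\gamma=\varepsilon/(4K)$ and $\eta=\gamma^2/16$.

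**Lemma F.1.** *Let $\sigma$ be a cell and let $X\in\mathcal L$ satisfy $\alpha:=\mu(X\mid\sigma)\ge\gamma$ and $\mathrm{Inf}(X\mid\sigma)<\eta$. Put $v=\min\{\theta:\mu(f\le\theta\mid\sigma)\ge3\alpha/5\}$. Then*
$$\mu(f<v\mid\sigma)\le3\alpha/5\qquad\text{and}\qquad\mu(f>2v\mid\sigma)<\gamma.$$

*Proof.* The first inequality follows from the definition of $v$.

For the second, work in the cube of free items. Let $X'=\{f\le v\}$ and $Z=\{f>2v\}$, and suppose that $\omega:=\mu(Z)\ge\gamma$. In this cube, $X'\subseteq X$ and $\mu(X')\ge3\alpha/5$. Hence
$$\mathbf 1_{X'}(x)\mathbf 1_{X'}(y)\ge\mathbf 1_{X'}(x)\mathbf 1_X(y)+\mathbf 1_X(x)\mathbf 1_{X'}(y)-\mathbf 1_X(x)\mathbf 1_X(y).$$
Multiply by $\mathbf 1_Z(x\oplus y)$ and take expectations. Each term on the right contains a factor $\mathbf 1_X$, so Lemma A.1(c) gives
$$\Pr[x,y\in X',\ x\oplus y\in Z]\ge\frac{\alpha^2\omega}5-3\eta\sqrt{\alpha\omega}\ge\sqrt{\alpha\omega}\,\Big(\frac{\gamma^2}5-\frac{3\gamma^2}{16}\Big)>0.$$
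Any such pair satisfies $2v<f(\sigma,x\oplus y)\le f(\sigma,x\cup y)\le f(\sigma,x)+f(\sigma,y)\le2v$, a contradiction. ∎

*Proof of Theorem 5(a).* We grow a tree whose nodes are cells. Each node $\sigma$ carries a set $X\in\mathcal L$ and a label, and the root starts with $X=\{0,1\}^n$. At a node, repeatedly apply the first rule that matches:

1. If $K$ updates have occurred on the path to this node, stop.
2. If $\mathrm{Inf}(X\mid\sigma)\ge\eta$, branch on an item of largest influence. Both children inherit $X$ and the label.
3. If $\mu(X\mid\sigma)<\gamma$, stop.
4. Otherwise *update*: set the label to the value $v$ from Lemma F.1 and replace $X$ by $\{f<v\}$.

The first action at the root is an update, so every leaf has a label. Let $h(x)$ be the label of the leaf reached by $x$.

Let $p_k$ be the probability that the path of a random $x$ has a $k$th update and that $x\in X$ just after it. Lemma F.1 gives $p_k\le(3/5)p_{k-1}$, where $p_0=1$. Leaves created by Rule 3 contribute at most $\gamma$ to the event $f(x)<h(x)$. Therefore
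$$\Pr[f(x)<h(x)]\le(3/5)^K+\gamma.$$
For each $k$, the nodes at which a $k$th update occurs are disjoint cells. Lemma F.1 thus gives $\Pr[f(x)>2h(x)]\le K\gamma$. The total error is at most $(3/5)^K+(K+1)\gamma\le3\varepsilon/4$.

Between updates, $\mu(X\mid\sigma)$ is a martingale in $[0,1]$, and it changes by at least $\eta/2$ at each branching. Its variance is at most $1/4$, so each such phase has at most $\eta^{-2}$ branchings in expectation. The expected depth is therefore at most $K/\eta^2$. Truncating the tree at depth
$$D=\Big\lceil\frac{4K}{\varepsilon\eta^2}\Big\rceil=O(\varepsilon^{-5}\log^5(1/\varepsilon))$$
adds error at most $\varepsilon/4$, by Markov's inequality. ∎

### F.2 Learning Algorithm and Lower Bound

The learner combines the dynamic program of Mehta and Raghavan (2002) with a restriction to influential items, an idea also used by Blanc et al. (2021).

*Proof of Theorem 5(b).* Let $h^*$ be the tree from part (a) for error $\varepsilon/2$, with parameters $D$ and $\eta$. Put $\xi=\eta2^{-D}$ and
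$$\kappa_i=\max_{X\in\mathcal L}\mathrm{Inf}_i(X)=2\max_\theta\big(\Pr[x_i=0,\,f(x)\le\theta]-\Pr[x_i=1,\,f(x)\le\theta]\big).$$
By Rule 2, Lemma A.1(b) and nonnegativity of influences, every item used by $h^*$ has $\kappa_i\ge\xi$.

On $s$ examples, the events $\{x_i=c,\,f(x)\le\theta\}$ induce at most $2n(s+1)$ patterns. The events $\{h(x)\le f(x)\le2h(x)\}$, over all trees $h$ of depth at most $D$, induce at most $((n+1)(4s+1))^{2^D}$ patterns. By Lemma G.6, $s=2^{O(D)}\log(n/\nu)$ examples estimate the probabilities of all these events within $\xi/16$, with probability at least $1-\nu$. Assume that this holds.

The empirical estimate of each $\kappa_i$ is then accurate within $\xi/4$. Let $U$ contain the items whose estimate is at least $3\xi/4$. Then $U$ contains all items used by $h^*$, and every $i\in U$ has $\kappa_i\ge\xi/2$. By Lemma A.1(b), each $i\in U$ has influence at least $\xi/4$ on some member of a $\lceil8/\xi\rceil$-net. Lemma A.1(a) gives $|U|=O(\xi^{-3})=2^{O(D)}$.

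The learner outputs a tree on $U$ of depth at most $D$ that maximizes the number of examples with $h(x)\le f(x)\le2h(x)$. Its error is at most $\varepsilon/2+\xi/8\le\varepsilon$.

After sorting the examples by value, computing $U$ takes $O(ns)$ operations. An optimal label for a nonempty leaf can be taken to be one of its observed values, and a linear scan finds it. Dynamic programming over the $2^{O(D^2)}$ cells that fix at most $D$ items of $U$ then finds the tree. This gives the stated running time. ∎

*Proof of Theorem 5(c).* For every monotone Boolean $b$, the function $f=1+b$ belongs to $\mathsf{SA}$. If $h(x)\le f(x)\le\rho h(x)$ with $\rho<2$, then $b(x)=1$ exactly when $h(x)>1$. A learner with factor $\rho$ therefore learns monotone Boolean functions with the same error. Apply Lemma G.5(c). ∎

## G Auxiliary Lemmas

**Lemma G.1 (Extension; Lemma 1 in Bhaskar and Kumar, 2018).** *Let $G\ne\emptyset$, and let $f:G\to[0,c]$ satisfy the cover inequalities of all orders $r\ge1$. Then $f$ extends to a member of $\mathsf{SA}$ with values in $[0,c]$.*

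*Proof.* Let $F(x)$ be the minimum of $c$ and all sums $\sum_{i=1}^rf(x_i)$ with $r\ge1$, $x_i\in G$ and $x\subseteq\bigcup_ix_i$. A cover of a set covers its subsets, so $F$ is monotone. Covers can be concatenated, so $F$ is subadditive. The cover inequalities give $F=f$ on $G$. ∎

**Lemma G.2 (Sorting).** *For every $f$ there is a monotone $g$, with the same set of values, such that $\mu(\{f\le\theta\}\triangle\{g\le\theta\})\le2\,\mathrm{lev}(f)$ for all $\theta$.*

*Proof.* We use the sorting operators of Goldreich et al. (2000). Let $S_i$ put the two values on each edge in direction $i$ in increasing order. Since $\min$ and $\max$ are nondecreasing in each argument, $S_i$ preserves monotonicity in every other direction. Thus $g=Sf$ is monotone, where $S=S_n\cdots S_1$.

The operator $S$ fixes monotone functions and commutes with thresholding. It also does not increase $\ell_1$ distances, since this holds for sorting two pairs of numbers. Let $b=\mathbf 1[f>\theta]$, and let $b'$ be a nearest monotone Boolean function. Then
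$$\mathbb E|Sb-b|\le\mathbb E|Sb-Sb'|+\mathbb E|b'-b|\le2\,\mathrm{lev}(f).\qquad∎$$

**Lemma G.3 (Small-set expansion).** *Let $h:\{0,1\}^n\to\{0,1\}$, and let $I$ contain each item independently with probability at most $1-\zeta$. Then $\mathbb E_{I,x}\big[\mathbb E[h\mid x_I]^2\big]\le(\mathbb Eh)^{1+\zeta/2}$.*

*Proof.* The left side equals $\sum_S\Pr[S\subseteq I]\,\hat h(S)^2\le\sum_S(1-\zeta)^{|S|}\hat h(S)^2$. By the hypercontractive inequality (O'Donnell, 2014, Chapter 9), the last sum is at most $(\mathbb Eh)^{2/(2-\zeta)}$. Finally, $2/(2-\zeta)\ge1+\zeta/2$. ∎

**Lemma G.4 (Monotonicity testers).** *Distances here are Hamming distances.*

*(a) (Chakrabarty and Seshadhri, 2013.) If $f:\{0,1\}^n\to\mathbb R$ is $\varepsilon$-far from monotone, then with probability at least $2/3$, a sample of $O(n/\varepsilon)$ independent uniform edges includes an edge $x\subset y$ with $f(x)>f(y)$.*

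*(b) (Khot et al., 2018.) There is a random list of $\sqrt n\,\delta^{-2}\,\mathrm{polylog}(n/\delta)$ pairs $x\subseteq y$, whose distribution depends only on $n$ and $\delta$, with the following property. For every Boolean $b$ that is $\delta$-far from monotone, the list contains a pair with $b(x)>b(y)$ with probability at least $2/3$.*

**Lemma G.5 (Lower bounds for monotone functions).** *The following hold for adaptive randomized algorithms with two-sided error, in Hamming distance.*

*(a) (Chakrabarty and Seshadhri, 2014.) For $\varepsilon$ below an absolute constant, testing monotonicity of $b:\{0,1\}^n\to\mathbb N$ requires $\Omega((n-\log_2(1/\varepsilon))/\varepsilon)$ queries.*

*(b) (Chen et al., 2025.) For every $c>0$ there is $\varepsilon'>0$ such that $\varepsilon'$-testing monotonicity of Boolean functions requires $\Omega(n^{1/2-c})$ queries.*

*(c) (Blais et al., 2015.) Learning monotone Boolean functions to a sufficiently small constant error under the uniform distribution requires $2^{\Omega(\sqrt n)}$ membership queries.*

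**Lemma G.6 (Vapnik and Chervonenkis, 1971).** *Suppose that a class of events induces at most $\Pi(s)$ patterns on any $s$ points. With probability at least $1-\nu$, the frequencies of all its events on $s$ independent examples are within $O\big(\sqrt{(\log\Pi(2s)+\log(2/\nu))/s}\,\big)$ of their probabilities.*
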